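# How to Perturb a Polyhedron so that Few Vertices Remain: A Smoothed Upper Bound Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polyhedron with $m$ constraints in $\mathbf R^n$ can have on the order of $m^{\lfloor n/2\rfloor}$ vertices. Suppose that the rows of its data have norm at most 1 and that every entry receives independent Gaussian noise of standard deviation $\sigma$. We show that the expected number of vertices is then at most $9n\,(2\pi(L/\sigma+L^2+1))^{(n-1)/2}$, where $L=\sqrt{2\ln m}$. Hence, for fixed $n$ and $\sigma$, exact concave minimization over the perturbed polyhedron takes an expected number of operations that is almost linear in $m$. For convex hulls of perturbed points we determine the largest expected number of facets within a factor $(\pi n/2)^{1/4}+o(1)$, for fixed $n$, $m\to\infty$ and $m^{-o(1)}\le\sigma\le1$. The same method approximates every centered convex body within a factor $1+\varepsilon\le2$ by a simple polytope with $(Cn/\varepsilon)^{(n-1)/2}$ faces. Among simple polytopes this is optimal up to the absolute constant $C$.

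**Key words:** Concave minimization, Convex hull, Polytope approximation, Pseudovertex, Smoothed analysis, Upper bound theorem

## 1. Introduction

We study the feasible regions of concave minimization problems

$$\min\{f(x)\mid x\in P\},\qquad P=\{x\in\mathbf R^n\mid a_i^Tx\le b_i,\ i=1,\dots,m\},\tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ is concave and $m>n\ge2$. If $P$ has a vertex and $f$ is bounded below on $P$, then some vertex is optimal. Listing the vertices is usually ruled out because of their number $v(P)$. By the upper bound theorem [12], its largest value has order $m^{\lfloor n/2\rfloor}$ for fixed $n$.

Cutting plane methods, which go back to Tuy [19], therefore work with a single cone that contains $P$. Porembski [14] obtained deeper cuts from families of cones attached to *pseudovertices*, that is, to basic solutions that need not be feasible. The extreme case of such a family is the vertex set of a simple polytope. As one way to make the pseudovertices nondegenerate he suggests the customary perturbation of $b$. We ask what a perturbation does to the size of the vertex set. For suitable noise, the power of $m$ disappears.

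Throughout the paper we put

$$L=\sqrt{2\ln m},\qquad \Lambda=2\pi\Big(\frac L\sigma+L^2+1\Big).$$

*Gaussian noise* means independent $N(0,\sigma^2)$ variables added to arbitrary given entries, as in the smoothed analysis of Spielman and Teng [18]. We prove the following.

- **Noise on $A$ and $b$.** If the unperturbed rows of $(A,b)$ have norm at most 1, then $\mathbb E\,v(P)\le9n\Lambda^{(n-1)/2}$ (Theorem 4.2).
- **Noise on $A$ only.** Let all $b_i=1$ and let the unperturbed rows of $A$ have norm at most 1. For fixed $n$, $m\to\infty$ and $m^{-o(1)}\le\sigma\le1$,
$$(1-o(1))\frac2{\sqrt n}\,\Lambda^{\frac{n-1}2}\le\sup\mathbb E\,v(P)\le(1+o(1))\Big(\frac{8\pi}n\Big)^{1/4}\Lambda^{\frac{n-1}2},\tag{2}$$
where the supremum is over the unperturbed rows. The same holds for the number of facets of $\operatorname{conv}(a_1,\dots,a_m)$. With $1.15$ in place of $1+o(1)$, the upper bound is valid for all $m,n,\sigma$ (Corollary 4.1 and Theorem 5.1).
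- **Noise on $b$ only.** If $\|a_i\|=1$, any fixed ball of radius $R$ contains on average at most $3n^{1/4}(2\pi RL/\sigma)^{(n-1)/2}$ vertices (Theorem 3.1).
- **Approximation.** Let $K$ be a convex body with centroid $0$ and let $0<\varepsilon\le1$. Some simple polytope between $K$ and $(1+\varepsilon)K$ has at most $(Cn/\varepsilon)^{(n-1)/2}$ faces in total. For the ball, no simple polytope does better, apart from the absolute constant $C$ (Theorem 6.2).

The quantity in (2) is known as the smoothed complexity of the convex hull. Damerow and Sohler [6] bounded the number of extreme points in fixed dimension by $\sigma^{-n}$ times a power of $\ln m$, for $\sigma\le1$. Devillers, Glisse, Goaoc and Thomasse [7] gave upper and lower bounds for Gaussian noise in the plane. Huiberts, Lee and Zhang [8] improved the planar upper bound to $O(\sqrt{L/\sigma}+L)$. To our knowledge the order of growth was not known for any $n\ge3$. The estimate (2) gives this order and also the exact constant in $\Lambda$. For noise that is uniform in a ball, our method gives the square root of the bound proved in [7] for general dimension (Corollary 4.2).

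For approximation, Arya, Arya, da Fonseca and Mount [2] obtained $O(\varepsilon^{-(n-1)/2})$ faces in the Hausdorff metric, treating $n$ as a constant. Naszódi, Nazarov and Ryabogin [13] obtained $e^{O(n)}\varepsilon^{-(n-1)/2}$ vertices, without control of the other faces. Theorem 6.2 controls all faces in terms of both parameters.

All our upper bounds come from one inequality. Let $A_B$ be the matrix of the binding rows at a nondegenerate vertex. Summing over the vertices,

$$v(P)^2\le\Big(\sum_B|\det A_B|\Big)\Big(\sum_B\frac1{|\det A_B|}\Big).\tag{3}$$

The first sum is bounded by a volume. In the expectation of the second sum, the determinant cancels against the Jacobian in the density of the pseudovertex. What remains depends only on one-dimensional distributions. Counting faces against a volume is classical [1], and the planar arguments of [8, 9] count edges against perimeter and angle. Primal and polar volumes are also combined in [2, 13]. The ingredient we add is the cancellation in the second factor of (3).

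Section 2 contains the one-dimensional estimates. Sections 3 and 4 treat perturbations of the right-hand side and of the matrix, and Section 5 proves the lower bound. Section 6 deals with approximation, and Section 7 returns to problem (1).

## 2. Regular Noise

The letter $B$ always denotes an $n$-element subset of $\{1,\dots,m\}$. Let $s_d=2\pi^{d/2}/\Gamma(d/2)$ be the area of the unit sphere $S^{d-1}\subset\mathbf R^d$. The duplication formula for $\Gamma$, together with $\sqrt\pi/2\le\Gamma(\frac{n+1}2)/\Gamma(\frac n2)\le\sqrt{n/2}$, gives

$$(2\pi)^n\le(n-1)!\,s_n^2\le\sqrt{8\pi n}\,(2\pi)^{n-1},\qquad(n-1)!\,s_ns_{n+1}=2(2\pi)^n.\tag{4}$$

**DEFINITION 2.1.** Let $\kappa>0$ and $\eta\ge0$. A real random variable $X$ with density $p$ is *$(\kappa,\eta)$-regular* if $p(t)\le\kappa(\Pr(X>t)+\eta)$ for almost all $t$.

Given numbers $p_i\ge0$ and $q_i\in[0,1]$, $i=1,\dots,m$, put

$$D=\sum_B\prod_{k\in B}p_k\prod_{j\notin B}(1-q_j),\qquad D_i=\sum_{B\ni i}\ \prod_{k\in B\setminus\{i\}}p_k\prod_{j\notin B}(1-q_j).\tag{5}$$

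Then $nD=\sum_ip_iD_i$. In the applications, $p_i$ is the density for constraint $i$ to be binding at a given point, and $q_i$ is the probability that it is violated there.

**LEMMA 2.1.** *Suppose that $p_i\le\kappa(q_i+\eta)$ for all $i$. Let $E_1,\dots,E_m$ be independent events with probabilities $q_1,\dots,q_m$.*

(a) *$D\le\kappa^n(1+\eta)^m$.*

(b) *$D_i\le\kappa^{n-1}(1+\eta)^m\Pr(\text{at most }n-1\text{ of the }E_j,\ j\ne i,\text{ occur})$.*

(c) *Let $X_1,\dots,X_m$ be independent and $(\kappa,\eta)$-regular. Form $D(t)$ from their densities $p_i(t)$ and from $q_i(t)=\Pr(X_i>t)$. Then*
$$\int_{\mathbf R}D(t)\,dt\le\frac{\kappa^{n-1}(1+\eta)^m}n.$$

*Proof.* Mark each index independently with probability $\eta/(1+\eta)$. Call $j$ *active* if it is marked or $E_j$ occurs. Then $j$ is active with probability $(q_j+\eta)/(1+\eta)$ and inactive with probability $(1-q_j)/(1+\eta)$. Inserting the hypothesis into (5), we get

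$$D\le\kappa^n(1+\eta)^m\Pr(\text{exactly }n\text{ indices are active}),\qquad D_i\le\kappa^{n-1}(1+\eta)^{m-1}\pi_i,$$

where $\pi_i$ is the probability that exactly $n-1$ indices other than $i$ are active. This proves (a) and (b).

For (c) take $E_j=\{X_j>t\}$. The number $(1+\eta)^{-1}\int p_i(t)\pi_i(t)\,dt$ is the probability that $i$ is unmarked and that exactly $n-1$ other indices $j$ are marked or have $X_j>X_i$. Ties have probability zero, so almost surely this happens for at most one $i$. Now sum over $i$ and use $nD=\sum_i p_iD_i$. □

Put $\gamma_m=\exp(1/(\sqrt{2\pi}L))$. Then $\gamma_m\le1.31$ for $m\ge3$, and $\gamma_m\to1$ as $m\to\infty$.

**LEMMA 2.2.** *A normal variable with variance $\sigma^2$ is $(L/\sigma,\eta)$-regular with $\eta=1/(\sqrt{2\pi}Lm)$, and the defining inequality holds for every $t$. Moreover $(1+\eta)^m\le\gamma_m$.*

*Proof.* It suffices to consider a standard normal variable $X$, with density $\varphi$. The function $\varphi(t)/L-\Pr(X>t)$ has derivative $\varphi(t)(1-t/L)$. Its maximum is therefore attained at $t=L$, and it is at most $\varphi(L)/L=\eta$. Finally, $(1+\eta)^m\le e^{m\eta}=\gamma_m$. □

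For noise with bounded support we use instead

$$q^{1-\alpha}\le\eta^{-\alpha}(q+\eta)\qquad(q\ge0,\ \eta>0,\ 0<\alpha<1),\tag{6}$$

which is immediate in each of the cases $q\le\eta$ and $q\ge\eta$.

**LEMMA 2.3.** *Given finitely many open half-lines in $\mathbf R$ with distinct endpoints, at most $2n$ of the endpoints lie in fewer than $n$ of the half-lines.*

*Proof.* Among the half-lines that point to the right, the $k$th endpoint from the left lies in $k-1$ of them. So at most $n$ of these endpoints qualify. The other direction is symmetric. □

## 3. Perturbation of the Right-Hand Side

In this section the nonzero rows $a_i$ are fixed, and the $b_i$ are independent random variables with densities. Let $p_i(x)$ be the density of $b_i$ at $a_i^Tx$, let $q_i(x)=\Pr(b_i<a_i^Tx)$, and form $D(x)$ and $D_i(x)$ by (5).

**PROPOSITION 3.1.** *Almost surely all pseudovertices of $P$ are nondegenerate. For every Borel set $U$, the number $v_U$ of vertices of $P$ in $U$ satisfies*

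$$\mathbb E\,v_U^2\le n!\,\operatorname{vol}(\operatorname{conv}(0,a_1,\dots,a_m))\int_UD(x)\,dx.$$

*Proof.* Let $A_B$ be nonsingular. The pseudovertex $x_B=A_B^{-1}b_B$ is independent of the $b_j$ with $j\notin B$. Hence almost surely no further constraint is binding at $x_B$.

The point $x_B$ has density $|\det A_B|\prod_{k\in B}p_k(x)$. Given $x_B=x$, it is a vertex with probability $\prod_{j\notin B}(1-q_j(x))$. Summing over the bases of the vertices in $U$, we obtain

$$\mathbb E\sum_B\frac1{|\det A_B|}\le\int_UD(x)\,dx.$$

For each vertex, the simplex $\operatorname{conv}(0,a_k:k\in B)$ has volume $|\det A_B|/n!$ and lies in the normal cone of that vertex. Distinct normal cones have disjoint interiors. Thus

$$\sum_B|\det A_B|\le n!\operatorname{vol}(\operatorname{conv}(0,a_1,\dots,a_m)),$$

and the Cauchy–Schwarz inequality (3) completes the proof. □

**THEOREM 3.1.** *Let $\|a_i\|=1$, and let the $b_i$ be independent normal variables with arbitrary means and variance $\sigma^2$. For every ball $U$ of radius $R$,*

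$$\mathbb E\,v_U\le3n^{1/4}\Big(\frac{2\pi RL}\sigma\Big)^{(n-1)/2}.$$

*Proof.* Put $\kappa=L/\sigma$. Let $h_i(x)$ be the probability that $x$ violates at most $n-1$ of the constraints $j\ne i$. By Lemmas 2.1(b) and 2.2,

$$n\int_UD(x)\,dx\le\gamma_m\kappa^{n-1}\sum_i\int_Up_i(x)h_i(x)\,dx.$$

Let $Z$ be the set of points that lie on some hyperplane $a_i^Tx=b_i$ and violate at most $n-1$ constraints. Since $\|a_i\|=1$, Fubini's theorem and independence show that the last sum is the expected $(n-1)$-dimensional area of $Z\cap U$.

By Lemma 2.3, almost every line meets $Z$ in at most $2n$ points. Almost every line that meets $U$ meets its boundary twice. By Crofton's formula, the area of a hypersurface is proportional to the integral of its number of intersections with a line. Hence $Z\cap U$ has area at most $ns_nR^{n-1}$.

The unit ball has volume $s_n/n$. Proposition 3.1 and (4) now give

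$$\mathbb E\,v_U^2\le\gamma_m(n-1)!\,s_n^2(\kappa R)^{n-1}\le1.31\sqrt{8\pi n}\,(2\pi\kappa R)^{n-1}.$$

Taking square roots proves the theorem. □

## 4. Perturbation of the Constraint Matrix

We begin with the case $b_i=1$. Let $Q=\operatorname{conv}(a_1,\dots,a_m)$, and let $F(Q)$ be its number of facets. The vertices of $P$ correspond to those facets of $Q$ that have $0$ strictly on their inner side, so $v(P)\le F(Q)$.

We need two classical facts. For a convex body $Q\subset\mathbf R^d$, let $w(Q)$ be the average of $\max_{z\in Q}u^Tz$ over all unit vectors $u$. The Alexandrov–Fenchel inequalities [16, Chapter 7] give

$$\operatorname{area}(\partial Q)\le s_d\,w(Q)^{d-1}.\tag{7}$$

Next let $H(u,t)=\{z\in\mathbf R^n\mid u^Tz=t\}$. For $z=(z_1,\dots,z_n)$ let $\Delta(z)$ be the $(n-1)$-volume of $\operatorname{conv}(z_1,\dots,z_n)$. The affine Blaschke–Petkantschin formula [17, Section 7.2] states that, for measurable $g\ge0$,

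$$\int_{(\mathbf R^n)^n}\sum_{(u,t)}g(z,u,t)\,dz=(n-1)!\int_{S^{n-1}}\int_{\mathbf R}\int_{H(u,t)^n}g(z,u,t)\,\Delta(z)\,dz\,dt\,du.\tag{8}$$

The sum runs over the two pairs $(u,t)$ that describe the hyperplane through $z_1,\dots,z_n$.

**THEOREM 4.1.** *Let $a_1,\dots,a_m$ be independent random points in $\mathbf R^n$ with densities. Suppose that $u^Ta_i$ is $(\kappa,\eta)$-regular for every $i$ and every unit vector $u$. Then*

$$\mathbb E\,F(Q)\le\Big(\frac{8\pi}n\Big)^{1/4}(1+\eta)^{m/2}(2\pi\kappa)^{(n-1)/2}\big(\mathbb E\,w(Q)^{n-1}\big)^{1/2}.$$

*Proof.* Almost surely $Q$ is a full-dimensional simplicial polytope. Write $\Delta_B$ for the volume of the facet with vertices $a_k$, $k\in B$.

Given that these points span $H(u,t)$, they form a facet with outer normal $u$ with probability $\prod_{j\notin B}\Pr(u^Ta_j\le t)$. We apply (8) to the product of this probability, the joint density of the $a_k$, and $1/\Delta$. The factor $\Delta$ cancels, and the inner integral becomes the product of the densities of the $u^Ta_k$ at $t$.

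Let $D_u(t)$ be the function of Lemma 2.1(c) for $X_i=u^Ta_i$. Summing over $B$, we get

$$\mathbb E\sum_{\text{facets}}\frac1{\Delta_B}=(n-1)!\int_{S^{n-1}}\int_{\mathbf R}D_u(t)\,dt\,du\le\frac{(n-1)!\,s_n}n\,\kappa^{n-1}(1+\eta)^m.$$

By (7), $\mathbb E\sum\Delta_B\le s_n\mathbb E\,w(Q)^{n-1}$. The Cauchy–Schwarz inequality gives

$$(\mathbb EF(Q))^2\le\Big(\mathbb E\sum\Delta_B\Big)\Big(\mathbb E\sum\Delta_B^{-1}\Big),$$

and the assertion follows from (4). □

To apply the theorem to Gaussian noise we have to bound $w$.

**LEMMA 4.1.** *Let $d\ge n$. Let $c_i=\bar c_i+\sigma g_i$, $i=1,\dots,m$, where $\|\bar c_i\|\le1$ and the $g_i$ are independent standard normal vectors in $\mathbf R^d$. Then $Q_0=\operatorname{conv}(0,c_1,\dots,c_m)$ satisfies*

$$\mathbb E\,w(Q_0)^{n-1}\le\Big(1+\sigma L+\frac\sigma L\Big)^{n-1}=\Big(\frac{\sigma\Lambda}{2\pi L}\Big)^{n-1}.$$

*Proof.* We have $w(Q_0)\le1+\sigma Y$, where $Y$ is the average over $u$ of $\max(0,u^Tg_1,\dots,u^Tg_m)$. For independent standard normal variables $X_i$,

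$$e^{L\max(0,X_1,\dots,X_m)}\le\sum_ie^{LX_i}+\mathbf 1\{\text{all }X_i<0\}-\mathbf 1\{\text{all }X_i>0\}.$$

The right side has expectation $me^{L^2/2}=e^{L^2}$. Jensen's inequality therefore gives $\mathbb EY\le L$.

If the $g_i$ are replaced by $g_i'$, then $Y$ changes by at most the average over $u$ of $(\sum_i(u^T(g_i-g_i'))^2)^{1/2}$. This is at most $(\frac1d\sum_i\|g_i-g_i'\|^2)^{1/2}$. So $Y$ is $d^{-1/2}$-Lipschitz, and Gaussian concentration [5, Theorem 5.5] gives $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/(2d)}$ for all real $\lambda$.

Put $r=1+\sigma L$. Then $1+\sigma Y\le r\,e^{\sigma(Y-\mathbb EY)/r}$, and hence

$$\mathbb E(1+\sigma Y)^{n-1}\le\big(r\,e^{\sigma^2/(2r^2)}\big)^{n-1}\le\Big(r+\frac{\sigma^2}r\Big)^{n-1}\le\Big(r+\frac\sigma L\Big)^{n-1}.$$

Here we used $r\ge\sigma L$ and $e^t\le1+2t$ on $[0,1]$. □

Theorem 4.1 and Lemmas 2.2 and 4.1 yield the upper bound in (2).

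**COROLLARY 4.1.** *Let $a_1,\dots,a_m$ arise by Gaussian noise from points of the unit ball. For all $m>n\ge2$ and $\sigma>0$,*

$$\mathbb E\,F(Q)\le\sqrt{\gamma_m}\,\Big(\frac{8\pi}n\Big)^{1/4}\Lambda^{(n-1)/2}.$$

Theorem 4.1 applies to bounded noise as well.

**COROLLARY 4.2.** *Fix $n$. Let $a_i=\bar a_i+z_i$, where $\|\bar a_i\|\le1$ and the $z_i$ are independent and uniform in the ball of radius $\delta$ about $0$. The expected number of faces of $Q$ is*

$$O\big(m^{(n-1)/(n+1)}(1+1/\delta)^{(n-1)/2}\big).$$

*Proof.* The density $p(t)$ of $u^Tz_i/\delta$ is proportional to $(1-t^2)^{(n-1)/2}$ on $[-1,1]$. Its upper tail $q(t)$ has order $(1-t)^{(n+1)/2}$ there. Thus $p=O(q^{1-\alpha})$ with $\alpha=2/(n+1)$. By (6) we can take $\eta=1/m$ and $\kappa=O(m^\alpha/\delta)$ in Theorem 4.1. Finally, $w(Q)\le1+\delta$, and each facet has $2^n$ faces. □

The bound of [7] in general dimension is the square of this expression. Our exponent of $m$ is best possible, since it is attained when all $\bar a_i=0$ [15].

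We now perturb $A$ and $b$ together. No assumption on feasibility, boundedness or conditioning is needed.

**THEOREM 4.2.** *Let $(A,b)$ arise by Gaussian noise from a matrix whose rows have norm at most 1. For all $m>n\ge2$ and $\sigma>0$,*

$$\mathbb E\,v(P)\le9n\,\Lambda^{(n-1)/2}.$$

*Proof.* Put $c_i=(a_i,-b_i)\in\mathbf R^{n+1}$ and $Q_0=\operatorname{conv}(0,c_1,\dots,c_m)$. Almost surely any $n+1$ of the $c_i$ are linearly independent. Let $\mathcal R$ be the set of pairs $(B,y)$, $y\in S^n$, such that $c_k^Ty=0$ for $k\in B$ and $c_j^Ty<0$ for $j\notin B$. Each vertex $x$ of $P$ gives such a pair, with $y$ a positive multiple of $(x,1)$. Hence $v(P)\le|\mathcal R|$.

Let $J_B$ be the $n$-volume of the parallelepiped spanned by the $c_k$, $k\in B$, and let $\ell_B=\sum_{k\in B}\|c_k\|$. We estimate the sums of $J_B/\ell_B$ and of $\ell_B/J_B$ over $\mathcal R$.

*The first sum.* The simplices $\operatorname{conv}(0,c_k:k\in B)$ belonging to the pairs in $\mathcal R$ are distinct facets of $Q_0$. Such a facet has area $J_B/n!$, and its points have norm at most $\ell_B$.

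By (7) and the monotonicity of the surface area of convex bodies, the part of $\partial Q_0$ within distance $r$ of $0$ has area at most $s_{n+1}\min(r,w)^n$, where $w=w(Q_0)$. Therefore

$$\sum_{\mathcal R}\frac{J_B}{\ell_B}\le n!\int_{\partial Q_0}\frac{dz}{\|z\|}\le n!\,s_{n+1}\int_0^\infty\frac{\min(r,w)^n}{r^2}\,dr\le2\,n!\,s_{n+1}w^{n-1}.\tag{9}$$

*The second sum.* The linear Blaschke–Petkantschin formula [17, Section 7.2] states that, for measurable $g\ge0$,

$$\int_{(\mathbf R^{n+1})^n}\sum_yg(z,y)\,dz=\int_{S^n}\int_{(y^\perp)^n}g(z,y)\,J(z)\,dz\,dy.$$

The sum runs over the two unit normals of the span of $z_1,\dots,z_n$, and $J(z)$ is the volume of their parallelepiped. Let $\rho_i$ be the density of $c_i$, and put

$$p_i(y)=\int_{y^\perp}\rho_i(c)\,dc,\qquad r_i(y)=\int_{y^\perp}\|c\|\rho_i(c)\,dc,\qquad q_i(y)=\Pr(c_i^Ty>0).$$

Here $p_i(y)$ is the density at $0$ of the normal variable $c_i^Ty$, which has variance $\sigma^2$. Let $h_i(y)$ be the probability that $c_j^Ty>0$ for at most $n-1$ indices $j\ne i$. In the formula the factor $J$ cancels. Lemmas 2.1(b) and 2.2 give, with $\kappa=L/\sigma$,

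$$\mathbb E\sum_{\mathcal R}\frac{\ell_B}{J_B}=\sum_i\int_{S^n}r_i(y)D_i(y)\,dy\le\gamma_m\kappa^{n-1}\sum_i\int_{S^n}r_i(y)h_i(y)\,dy.$$

Where $c^Ty=0$, the gradient of $c^Ty$ has length $1$ with respect to $c$ and length $\|c\|$ with respect to $y\in S^n$. The coarea formula therefore gives

$$\int_{S^n}r_ih_i=\mathbb E\int_{S^n\cap c_i^\perp}h_i.$$

By independence, the sum of these integrals is the expected area of the following set $Z$. It consists of the points of the great spheres $S^n\cap c_i^\perp$ at which at most $n-1$ of the numbers $c_j^Ty$ are positive.

Cut a generic great circle into two semicircles and project each centrally onto a line. Lemma 2.3 shows that the circle meets $Z$ at most $4n$ times. It meets a great sphere, whose area is $s_n$, twice. By Crofton's formula on the sphere, $Z$ has area at most $2ns_n$. Hence

$$\mathbb E\sum_{\mathcal R}\frac{\ell_B}{J_B}\le2n\,s_n\gamma_m\kappa^{n-1}.\tag{10}$$

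We combine (9) and (10) by the Cauchy–Schwarz inequality. With Lemma 4.1 and (4) we obtain

$$(\mathbb E|\mathcal R|)^2\le4n\cdot n!\,s_ns_{n+1}\gamma_m\Big(\frac\Lambda{2\pi}\Big)^{n-1}=16\pi\gamma_mn^2\Lambda^{n-1}\le81n^2\Lambda^{n-1}.\qquad\square$$

## 5. A Matching Lower Bound

When all unperturbed points coincide, Raynaud [15] showed that $\mathbb EF(Q)\sim\frac2{\sqrt n}(2\pi L^2)^{(n-1)/2}$. To capture the term $L/\sigma$ as well, we spread the points over the sphere, as in the lower bounds of [7].

**THEOREM 5.1.** *Fix $n\ge2$. Let $m\to\infty$, and let $\sigma=\sigma(m)\in(0,1]$ satisfy $\ln(1/\sigma)=o(\ln m)$. There are unit vectors $\bar a_1,\dots,\bar a_m$ such that, after Gaussian noise, $P=\{x\mid a_i^Tx\le1,\ i=1,\dots,m\}$ satisfies*

$$\mathbb E\,v(P)\ge(1-o(1))\frac2{\sqrt n}\,\Lambda^{(n-1)/2}.$$

*Proof.* Choose the $\bar a_i$ independently and uniformly on $S^{n-1}$. It suffices to prove the bound for the expectation over both the $\bar a_i$ and the noise.

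Fix a unit vector $u$. Let $p$ and $q$ be the density and the upper tail of $u^Ta_1$. Let $Z_t$ be the component of $a_1$ in $u^\perp$, conditioned on $u^Ta_1=t$. Let $M(t)$ be the expected volume of the simplex spanned by $n$ independent copies of $Z_t$. By (8) and rotational invariance,

$$\mathbb E\,v(P)=\binom mn(n-1)!\,s_n\int_0^\infty p(t)^n(1-q(t))^{m-n}M(t)\,dt.$$

The $n$th largest value $T$ among the $u^Ta_i$ has density $n\binom mnpq^{n-1}(1-q)^{m-n}$. Thus

$$\mathbb E\,v(P)=\frac{(n-1)!\,s_n}n\ \mathbb E\Big[\Big(\frac{p(T)}{q(T)}\Big)^{n-1}M(T)\,\mathbf 1\{T>0\}\Big].\tag{11}$$

We write $t=1+\sigma\tau$ and $\xi=1-u^T\bar a_1$. The density of $\xi$ on $(0,2)$ is proportional to $(\xi(2-\xi))^{(n-3)/2}$.

*The size of $T$.* Fix $0<\delta<1$. We have $\Pr(\xi\le\sigma)\ge c_n\sigma^{(n-1)/2}=m^{-o(1)}$ with $c_n>0$. The noise in direction $u$ exceeds $\sigma((1-\delta)L+1)$ with probability $m^{-(1-\delta)^2+o(1)}$. Hence $m\,q(1+\sigma(1-\delta)L)\to\infty$. It follows that $T\ge1+\sigma(1-\delta)L$ with probability tending to 1.

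*The ratio $p/q$.* A standard normal variable $X$ satisfies $\varphi(z)\ge z\Pr(X>z)$. We apply this at $z=\tau+\xi/\sigma\ge\tau$ and average over $\xi$. The result is $p(t)/q(t)\ge\tau/\sigma$.

*The volume $M$.* Given $u^Ta_1=t$, the variable $\zeta=\tau\xi/\sigma$ has density proportional to

$$\Big(\zeta\Big(1-\frac{\sigma\zeta}{2\tau}\Big)\Big)^{(n-3)/2}\exp\Big(-\zeta-\frac{\zeta^2}{2\tau^2}\Big),\qquad0<\zeta<\frac{2\tau}\sigma.$$

Let $\tau\to\infty$, with $\sigma\in(0,1]$ varying arbitrarily. The displayed function tends pointwise to $\zeta^{(n-3)/2}e^{-\zeta}$, and for $\zeta\le\tau/\sigma$ it is at most $\sqrt2$ times this limit. Its integral over the remaining range is $O((\tau/\sigma)^{(n-1)/2}e^{-\tau/\sigma})$, which tends to $0$. So $2\zeta$ converges in law to $\chi^2_{n-1}$.

The component of $\bar a_1$ in $u^\perp$ has squared length $\xi(2-\xi)$ and an independent uniform direction. After multiplication by $\sqrt{\tau/\sigma}$ it therefore converges in law to a standard normal vector. The noise in $u^\perp$ is independent of it. Hence $Z_t/\sqrt{\sigma/\tau+\sigma^2}$ also converges in law to a standard normal vector.

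The simplex spanned by $n$ independent standard normal points in $\mathbf R^{n-1}$ has expected volume

$$\frac{\sqrt n}{(n-1)!}\prod_{k=1}^{n-1}\mathbb E\chi_k=\frac{\sqrt n}{(n-1)!}\cdot\frac{2(2\pi)^{(n-1)/2}}{s_n}.$$

By Fatou's lemma, $M(t)$ is at least $(1-o(1))(\sigma/\tau+\sigma^2)^{(n-1)/2}$ times this number as $\tau\to\infty$, uniformly in $\sigma\le1$.

We insert the three estimates into (11). With $\tau_0=(1-\delta)L$ we get

$$\mathbb E\,v(P)\ge(1-o(1))\frac2{\sqrt n}\Big(2\pi\Big(\frac{\tau_0}\sigma+\tau_0^2\Big)\Big)^{(n-1)/2}.$$

Since $\delta$ is arbitrary, the theorem follows. □

## 6. Approximation by Simple Polytopes

So far the noise was prescribed. We now choose it ourselves, with bounded support, and obtain statements about every polytope and every convex body.

Let $K^\circ=\{a\mid a^Tx\le1\text{ for all }x\in K\}$. If the convex body $K$ has centroid $0$, the Blaschke–Santaló inequality [16, Chapter 10] states that $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le(s_n/n)^2$. Together with (4) this gives

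$$n!\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le\sqrt{8\pi/n}\,(2\pi)^{n-1}.\tag{12}$$

**THEOREM 6.1.** *Let $K=\{x\mid a_i^Tx\le1,\ i=1,\dots,m\}$ be a polytope with centroid $0$, and let $0<\varepsilon\le1$. There is $b\in[1,1+\varepsilon]^m$ such that $P=\{x\mid Ax\le b\}$ is simple and*

$$v(P)\le5n^{1/4}\sqrt{\ln m}\,\Big(\frac{4\pi\ln m}\varepsilon\Big)^{(n-1)/2}.$$

*Proof.* Choose the $b_i$ independently with $\Pr(b_i<1+\varepsilon t)=(m^t-1)/(m-1)$ for $0\le t\le1$. Then $p_i(x)\le\kappa(q_i(x)+\eta)$, where $\kappa=(\ln m)/\varepsilon$ and $\eta=1/(m-1)$. Since $m\ge3$, Lemma 2.1(a) gives $D(x)\le\frac{27}8\kappa^n$.

All vertices lie in $U=(1+\varepsilon)K\setminus\operatorname{int}K$, and $\operatorname{vol}(U)\le n2^{n-1}\varepsilon\operatorname{vol}(K)$. By Proposition 3.1 and (12),

$$\mathbb E\,v(P)^2\le\frac{27}8\sqrt{8\pi n}\,\ln m\,\Big(\frac{4\pi\ln m}\varepsilon\Big)^{n-1}.$$

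As $P$ is almost surely simple, some outcome has the required properties. □

The distribution of the perturbation matters. The uniform distribution does not give such a bound.

**EXAMPLE 6.1.** Fix $n=2k$ and $\varepsilon$. Let $K$ be the product of $k$ regular $N$-gons circumscribed about the unit disc, so that $m=kN$. Let the $b_i$ be independent and uniform in $[1,1+\varepsilon]$.

Put $\vartheta=(C\ln N/N)^{1/3}$ with a large constant $C$. In each factor, divide the circle of normals into arcs of length between $\vartheta/2$ and $\vartheta$. With probability tending to 1 as $N\to\infty$, every arc contains the normal of a constraint with $b_i\le1+\vartheta^2$. The polygon then lies between the discs of radii $1$ and $(1+\vartheta^2)/\cos\vartheta$. Its edges have length $O(\vartheta)$, so it has $\Omega(1/\vartheta)$ vertices. Hence $\mathbb E\,v(P)=\Omega((m/\ln m)^{n/6})$.

For a general convex body we also choose the constraints. Their selection is a version of the economic cap covering of [4].

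**THEOREM 6.2.** *Let $K\subset\mathbf R^n$ be a convex body with centroid $0$, and let $0<\varepsilon\le1$. There is a simple polytope $P$ with $K\subseteq P\subseteq(1+\varepsilon)K$ and*

$$v(P)\le13\,n^{1/4}\Big(\frac{24\pi n}\varepsilon\Big)^{(n-1)/2}.$$

*It has at most $2^nv(P)$ nonempty faces. If $K$ is the unit ball, every simple polytope between $K$ and $(1+\varepsilon)K$ has at least $n^{-1/2}(3n/(4\varepsilon))^{(n-1)/2}$ vertices.*

*Proof. The constraints.* Put $K'=(1+\varepsilon)K$. For $x\in\partial K'$ choose $a(x)\in K^\circ$ with $a(x)^Tx=1+\varepsilon$, and define

$$G(x)=\{z\in K'\mid a(x)^Tz\ge1\},\qquad S(x)=\tfrac23x+\tfrac13G(x).$$

Then $S(x)\subseteq G(x)\subseteq K'\setminus\operatorname{int}K$. Each cap $G(x)$ contains $x+t(K'-x)$ for some $t>0$ that does not depend on $x$. So the volumes of the sets $S(x)$ are bounded away from zero, and there is a finite maximal family $S(x_1),\dots,S(x_m)$ of pairwise disjoint sets. Put $a_i=a(x_i)$. By disjointness,

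$$\sum_i\operatorname{vol}(G(x_i))\le3^n\big((1+\varepsilon)^n-1\big)\operatorname{vol}(K)\le6^n\varepsilon\operatorname{vol}(K).\tag{13}$$

Let $x\in\partial K'$. By maximality there are $i$, $z\in G(x)$ and $z_i\in G(x_i)$ with $2x+z=2x_i+z_i$. Since $a_i^Tz_i\ge1$ and $a_i^Tz\le1+\varepsilon$,

$$a_i^Tx=1+\varepsilon+\tfrac12(a_i^Tz_i-a_i^Tz)\ge1+\frac\varepsilon2.$$

Thus, whenever $1\le b_i<1+\varepsilon/2$ for all $i$, the polyhedron $P=\{x\mid Ax\le b\}$ contains $K$ and misses $\partial K'$. Being convex, it lies in $K'$.

*The right-hand sides.* Choose the $b_i$ independently with $\Pr(b_i<1+\varepsilon t/2)=t^n$ for $0\le t\le1$. For $x\in K'$ let $N=N(x)$ be the number of caps $G(x_i)$ that contain $x$. For all other indices $p_i(x)=q_i(x)=0$, so these indices can be omitted from (5). For the $N$ remaining indices, (6) gives

$$p_i(x)\le\frac{2n}\varepsilon\,q_i(x)^{1-1/n}\le\frac{2n}\varepsilon\,N^{1/n}\Big(q_i(x)+\frac1N\Big).$$

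Lemma 2.1(a), applied to these indices, yields $D(x)\le e\,(2n/\varepsilon)^nN(x)$. This also holds for $N<n$, where $D(x)=0$.

The integral of $N(x)$ over $K'$ is the left side of (13). Since all $a_i$ lie in $K^\circ$, Proposition 3.1 and (12) give

$$\mathbb E\,v(P)^2\le n!\operatorname{vol}(K^\circ)\cdot e\Big(\frac{12n}\varepsilon\Big)^n\varepsilon\operatorname{vol}(K)\le12e\sqrt{8\pi n}\,\Big(\frac{24\pi n}\varepsilon\Big)^{n-1}.$$

We have $12e\sqrt{8\pi}<13^2$, and $P$ is almost surely simple. So a polytope with the stated number of vertices exists. Each of its vertices lies in exactly $2^n$ faces, which gives the bound on all faces.

*The ball.* Let $K$ be the unit ball, and let $P$ be simple with $K\subseteq P\subseteq(1+\varepsilon)K$. Then $P^\circ$ is simplicial and lies between $(1+\varepsilon)^{-1}K$ and $K$. Its surface area is at least $s_n(1+\varepsilon)^{-(n-1)}$.

Each facet of $P^\circ$ lies in an $(n-1)$-dimensional ball of radius $r=\sqrt{3\varepsilon}/(1+\varepsilon)$. The largest simplex in a ball is regular, so the facet has volume at most $\sqrt{en}\,r^{n-1}/(n-1)!$. Using (4) and $(n-1)!\ge(n/e)^{n-1}$, we get

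$$v(P)\ge\frac{(n-1)!\,s_n}{\sqrt{en}\,(3\varepsilon)^{(n-1)/2}}\ge\sqrt{\frac{2\pi}{en}}\,\Big(\frac{2\pi n}{3e\varepsilon}\Big)^{(n-1)/2}\ge\frac1{\sqrt n}\Big(\frac{3n}{4\varepsilon}\Big)^{(n-1)/2}.\qquad\square$$

## 7. Exact Concave Minimization

We return to problem (1). Arithmetic operations on real numbers have unit cost, and $f$ is accessed through its values. The function $f$ may be chosen after the perturbation, with full knowledge of it.

**COROLLARY 7.1.** *Let $P$ be as in Theorem 4.2, or let $P=\{x\mid a_i^Tx\le1,\ i=1,\dots,m\}$ with the $a_i$ of Corollary 4.1. There is a randomized algorithm that either detects $P=\emptyset$ or returns a vertex with the least value of $f$. This vertex solves (1) exactly whenever $f$ is bounded below on $P$. In expectation the algorithm uses at most $9n\Lambda^{(n-1)/2}$ evaluations of $f$ and $m\,n^{O(1)}\Lambda^{(n-1)/2}$ operations.*

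*Proof.* Almost surely $A$ has rank $n$ and the system is nondegenerate. Linear programming detects infeasibility or finds a vertex in $m\,n^{O(1)}+e^{O(\sqrt{n\ln n})}$ expected operations [11]. Since $\Lambda\ge2\pi$, this is within the stated bound. Reverse search [3] then lists all vertices of the nondegenerate system with $m\,n^{O(1)}$ operations per vertex, and we evaluate $f$ at each of them. Theorem 4.2 and Corollary 4.1 bound their expected number. □

For fixed $n$ and $\sigma$ the expected work is $O(m(\ln m)^{(n-1)/2})$, so the dimension does not enter the exponent of $m$. Without noise, even the maximization of the Euclidean norm over a polytope is W[1]-hard with respect to $n$ [10].

A standard adversary argument shows that no deterministic exact method, with or without cuts, can save more than one of these evaluations.

**PROPOSITION 7.1.** *Let $P$ be a polyhedron with a vertex. Consider a deterministic algorithm that solves (1) from function values, for every concave $f$ that is bounded below on $P$. For $f(x)=-\operatorname{dist}(x,P)$ it makes at least $v(P)-1$ evaluations.*

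*Proof.* Let $X$ consist of the evaluated points and the output $\hat x\in P$. Suppose that a vertex $x_0$ does not belong to $X$. Let $W$ be the recession cone of $P$, and put

$$g(x)=\max_\lambda\Big(\sum_{y\in X}\lambda_yf(y)-\operatorname{dist}\Big(x-\sum_{y\in X}\lambda_yy,\ W\Big)\Big),$$

where $\lambda$ ranges over the probability vectors on $X$. The function $g$ is concave and bounded below on $P$.

We have $f(x)\ge f(z)-\operatorname{dist}(x-z,W)$ for all $x$ and $z$. Together with the concavity of $f$ this gives $g\le f$. Taking $\lambda$ to be a point mass shows that $g=f$ on $X$. So the algorithm also returns $\hat x$ for $g$, and $g(\hat x)=0$.

If $g(x_0)=0$, then $x_0\in\operatorname{conv}(X\cap P)+W$. This is impossible for a vertex outside $X$. Hence $g(x_0)<g(\hat x)$, contrary to the correctness of the algorithm. □

Thus, in the model and the range of parameters of (2), the two bounds in (2) also describe the expected number of function evaluations that deterministic exact concave minimization requires.
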